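\documentclass[11pt,a4paper]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{question}{Question}

\DeclareMathOperator{\loss}{loss}
\newcommand{\CCC}{\mathcal C}

\title{The Core in Max-Loss Clustering with Two Clusters\\ Is Never Empty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In non-centroid clustering with the max-loss objective, an agent judges a cluster by its farthest member. The core is known to be empty in some instances for every number $k\ge3$ of clusters. We prove that for $k=2$ the exact core is always nonempty, and that one of its clusterings can be found in polynomial time. The algorithm uses only each agent's ranking of the others, and it needs neither symmetry nor the triangle inequality. The best previous guarantee for two clusters in general metrics was a $2$-approximation. We also show that for every fixed $k\ge3$ it is $\Sigma_2^p$-complete to decide whether a metric instance has a nonempty core.
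\end{abstract}

\section{Introduction}\label{sec:intro}

When $n$ agents are divided into $k$ clusters, any $\frac nk$ of them can reasonably claim a cluster of their own. \emph{Proportional fairness} asks for a clustering in which no such coalition wishes to exercise this claim. The notion was first developed for centroid clustering, where agents care about the distance to a cluster center \citep{CFLM19,MS20,KP24}.

\citet{CMS24} carried it over to \emph{non-centroid} clustering, where agents care about who else is in their cluster. Under the \emph{max-loss objective}, the loss of an agent is its distance to the farthest member of its cluster. A clustering is in the \emph{core} if no coalition of at least $\frac nk$ agents can strictly lower the loss of all its members by forming a cluster. It is in the \emph{$\alpha$-core} if no such coalition can lower all these losses by a factor greater than $\alpha$. Caragiannis et al.\ showed that the $2$-core is nonempty in every metric space and that the core is nonempty on the line. \citet{CSY25} gave approximation guarantees for losses that combine the centroid and non-centroid models.

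\citet{BDKP25} then showed that the core can be empty for every $k\ge3$. Their construction uses up one cluster on an outlier and lets an odd cycle of five coalitions compete for two more. It is natural to expect that a shorter cycle, competing for a single cluster, would give a counterexample for $k=2$. Such a counterexample exists for arbitrary losses, and the core can also be empty for $k=2$ under the average loss \citep{CMS24}.

\begin{question}
Does the max-loss impossibility need the third cluster, or can the core already be empty when the agents are split in two?
\end{question}

Our main result is that the third cluster is needed, even if we give up the metric.

\begin{theorem}\label{thm:two}
For $k=2$, every instance with $n\ge2$ agents has a clustering in the core under the max-loss objective, and one can be computed in polynomial time. This holds even if the distances are asymmetric and violate the triangle inequality.
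\end{theorem}

With one more cluster, the problem becomes as hard as its definition allows.

\begin{theorem}\label{thm:three}
For every fixed $k\ge3$, deciding whether the core under the max-loss objective is nonempty is $\Sigma_2^p$-complete, even for metric spaces in which $n$ is divisible by $k$.
\end{theorem}

For $n$ divisible by $k$, Theorem~\ref{thm:two} completes the classification of the parameters that guarantee stability: \emph{every metric instance has a nonempty core if and only if $k\le2$ or $\frac nk\le2$.} Indeed, the construction of \citet{BDKP25} covers all cases with $k\ge3$ and $\frac nk\ge3$, and the cases $k=1$ and $k=n$ are trivial. For $n=2k$ we repeatedly pair off the two closest remaining agents; the first member of a coalition to be paired cannot improve.

Without symmetry, our losses are the $\mathcal W$-preferences of hedonic games. \citet{CH04} studied these with no restriction on the number of clusters or the size of a coalition. In that model the core can be empty, and it is closely related to the stable roommates problem. Our proof also uses stable roommates, through a theorem of \citet{Tan91}, but with reversed preferences. Agents are matched to those they \emph{dislike}, and the matching certifies that every large coalition contains a member who would not gain. Fractional stability was recently used in centroid clustering by \citet{CDO26}, who round a solution given by Scarf's theorem to a $2$-approximation. As for Theorem~\ref{thm:three}, $\Sigma_2^p$-completeness of core existence is known for other classes of hedonic games \citep{Woe13,OBISY17}. Our reduction adapts the five-coalition cycle of \citet{BDKP25}.

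\paragraph{Notation.}
An instance consists of a set $N$ of $n$ agents and a function $d\colon N\times N\to\mathbb R_{\ge0}$ with $d(i,i)=0$. We assume nothing else about $d$ unless we call the instance metric. For $i\in S\subseteq N$ we let
\[
\loss_i(S)\coloneqq\max_{j\in S}d(i,j).
\]
A $k$-clustering $\CCC$ partitions $N$ into $k$ nonempty clusters. We write $\CCC(i)$ for the cluster of $i$ and $\loss_i(\CCC)$ for $\loss_i(\CCC(i))$. A coalition $S$ \emph{blocks} $\CCC$ if $\loss_i(S)<\loss_i(\CCC)$ for all $i\in S$. The core consists of the $k$-clusterings that no coalition of size at least $\frac nk$ blocks.

We say that a set $K$ \emph{stops} a coalition $S$ if $\loss_i(K)\le\loss_i(S)$ for some $i\in K\cap S$. Thus $S$ blocks $\CCC$ exactly when no cluster of $\CCC$ stops it.

\section{Proof of Theorem~\ref{thm:two}}\label{sec:two}

The \emph{list} of an agent $i$ contains all agents of $N$ in order of nonincreasing $d(i,\cdot)$. Ties are broken arbitrarily, except that $i$ itself comes last. The algorithm uses nothing but these lists.

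We call a pair $(i,j)$, possibly with $i=j$, a \emph{veto} for a clustering $\CCC$ if no agent preceding $j$ on the list of $i$ belongs to $\CCC(i)$. In that case $\loss_i(\CCC)\le d(i,j)\le\loss_i(S)$ for every $S\supseteq\{i,j\}$. Hence
\begin{equation}\label{eq:veto}
\text{if $(i,j)$ is a veto for $\CCC$, then no coalition containing $i$ and $j$ blocks $\CCC$.}
\end{equation}
We will construct a clustering for which every set of at least $\frac n2$ agents contains a veto.

An \emph{arc} is an ordered pair of distinct agents. When we speak of independent sets, components or bipartiteness of a set $D$ of arcs, we refer to the underlying undirected graph on $N$. We call $D$ \emph{rigid} if no agent is isolated and every independent set of size at least $\frac n2$ contains exactly one end of every arc.

We obtain a rigid set of arcs from a stable half-matching. Consider a loopless multigraph in which every vertex strictly ranks its incident edges. A \emph{half-matching} gives each edge $e$ a weight $y(e)\in\{0,\frac12,1\}$ so that the total weight at each vertex is at most $1$. A vertex is \emph{saturated} if this total equals $1$. An edge $e$ is \emph{dominated} at its end $v$ if the edges that $v$ ranks at least as high as $e$ have total weight $1$. The half-matching is \emph{stable} if every edge is dominated at one or both of its ends.

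\begin{lemma}[\citealp{Tan91}]\label{lem:tan}
A stable half-matching always exists and can be computed in polynomial time.
\end{lemma}

Tan states this for simple graphs in terms of stable partitions; see \citet{AF03} for the formulation with weights. Appendix~\ref{app:parallel} gives the standard reduction from multigraphs to simple graphs.

\begin{lemma}\label{lem:arcs}
We can compute in polynomial time a rigid set $D$ of arcs with the following property. Whenever $(i,j)\in D$ and $h$ precedes $j$ on the list of $i$,
\begin{enumerate}
\item[(a)] no arc of $D$ leaves $h$, and
\item[(b)] $(i,h)\in D$.
\end{enumerate}
\end{lemma}

\begin{proof}
We create $n$ \emph{copies} $j^s$, $s\in N$, of every agent $j$. For every ordered pair $(u,v)$ of copies of different agents we create an edge $u\to v$, which is \emph{outgoing} at $u$ and \emph{incoming} at $v$. So $u\to v$ and $v\to u$ are parallel edges. The copy $j^s$ ranks its edges as follows, with remaining ties broken arbitrarily:
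\begin{itemize}
\item first, the incoming edges from copies of $s$;
\item second, all other incoming edges;
\item last, the outgoing edges, in the order in which the agents at their other ends appear on the list of $j$.
\end{itemize}
The first rule reserves a share of each agent for every other agent, in the spirit of the diversifying preferences of \citet{AG03}. Let $y$ be a stable half-matching. Note that if $u\to v$ is dominated at $v$, then $v$ has incoming weight $1$ and outgoing weight $0$.

We first show that every copy is saturated. Suppose a copy $u$ of $i$ is not. Then no edge is dominated at $u$, so every edge $u\to v$ is dominated at $v$. Thus each of the $n(n-1)$ copies of the other agents has incoming weight $1$ and outgoing weight $0$. All of this incoming weight must come from copies of $i$. But these have total weight less than $n\le n(n-1)$, a contradiction.

Let $x_{ij}$ be $\frac1n$ times the total weight of the edges from copies of $i$ to copies of $j$, and let $D\coloneqq\{(i,j): x_{ij}>0\}$. As all copies are saturated,
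\[
\sum_{j\ne i}(x_{ij}+x_{ji})=1\quad\text{for every } i\in N,
\qquad\text{and hence}\qquad
\sum_{(i,j)\in D}x_{ij}=\frac n2 .
\]
In particular no agent is isolated. If $S$ is independent, then summing the first identity over $i\in S$ shows that $|S|$ is the total $x$-weight of the arcs with an end in $S$. This reaches $\frac n2$ only if every arc has an end in $S$. So $D$ is rigid.

Now let $(i,j)\in D$, and let $h$ precede $j$ on the list of $i$. Some copy $u$ of $i$ has positive weight on an outgoing edge to a copy of $j$. For every copy $v$ of $h$, the vertex $u$ ranks $u\to v$ above that edge. So $u\to v$ is not dominated at $u$ and must be dominated at $v$. Hence no copy of $h$ has outgoing weight, which proves (a). For $v=h^i$, all edges ranked at least as high as $u\to v$ come from copies of $i$. They have total weight $1$, so $x_{ih}>0$, which proves (b).
\end{proof}

Let $D$ be given by Lemma~\ref{lem:arcs}. The rest of the proof depends on whether $D$ is bipartite.

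\paragraph{Case 1: $D$ is not bipartite.}
Let $C_1$ be the (nonempty) set of agents with an outgoing arc, and let $C_2\coloneqq N\setminus C_1$. If $C_2\neq\emptyset$, we take $\CCC=(C_1,C_2)$. By (a), every arc of $D$ is a veto for $\CCC$. If $C_2=\emptyset$, then (a) says that every arc points to the first entry of a list. Every arc is then a veto for every $2$-clustering, and we choose $\CCC$ arbitrarily.

Suppose that $S$ blocks $\CCC$ and $|S|\ge\frac n2$. By \eqref{eq:veto}, $S$ is independent. By rigidity, every arc runs between $S$ and $N\setminus S$. So $D$ is bipartite, a contradiction.

\paragraph{Case 2: $D$ is bipartite.}
Each component now has two nonempty color classes, which we call its \emph{sides}. For a side $L$, we write $\overline L$ for the \emph{opposite} side of the same component. We will add arcs to $D$ while maintaining the following invariant, which holds initially by (b).
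\begin{quote}
$D$ is rigid and bipartite. If $(i,j)\in D$ and $i$ lies in the side $L$, then all agents preceding $j$ on the list of $i$ lie in $\overline L$.
\end{quote}
Call a set of agents a \emph{selection} if it is the union of exactly one side from each component. A connected bipartite graph has only one bipartition. Therefore rigidity implies that every independent set of size at least $\frac n2$ is a selection.

It remains to prevent selections from blocking. We do so by following implications between sides, as one does for 2-SAT \citep{APT79}. For each side $L$, pick any agent $i_L\in L$, and let $j_L$ be the first agent on the list of $i_L$ that is not in $\overline L$. This agent exists because $i_L$ is on its own list. Let $f(L)$ be the side opposite to the one containing $j_L$. Since $j_L\notin\overline L$, we have $f(L)\ne L$.

By iterating $f$ we find a cycle of distinct sides $L_1,\dots,L_r$ with $r\ge2$ and $f(L_t)=L_{t+1}$, where indices are taken modulo $r$. Let
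\[
F\coloneqq\{(i_{L_t},j_{L_t}) : t=1,\dots,r\}.
\]
Consider a selection $S$ with $\{i,j\}\not\subseteq S$ for all $(i,j)\in F$. If $L_t\subseteq S$, then $j_{L_t}\notin S$, and so $L_{t+1}\subseteq S$. Consequently,
\begin{equation}\label{eq:cycle}
\text{such a selection contains either all or none of the sides } L_1,\dots,L_r .
\end{equation}

\begin{itemize}
\item \emph{Two of the sides $L_1,\dots,L_r$ are opposite.}
Let $\CCC$ consist of any selection and its complement. This clustering separates every side from its opposite. So every arc of $D$ is a veto by the invariant, and every pair in $F$ is a veto by the choice of $j_L$.

By \eqref{eq:veto} and rigidity, a blocking coalition of size at least $\frac n2$ is a selection to which \eqref{eq:cycle} applies. It then contains both or neither of two opposite sides, which is impossible for a selection. Hence $\CCC$ is in the core, and we stop.

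\item \emph{The sides $L_1,\dots,L_r$ lie in $r$ different components.}
We replace $D$ by $D\cup F$. The new arcs run from $L_t$ to $\overline{L_{t+1}}$. They merge the $r$ components into one bipartite component with sides
\[
L_1\cup\dots\cup L_r\qquad\text{and}\qquad \overline{L_1}\cup\dots\cup\overline{L_r}.
\]
The condition on lists holds for the old arcs because sides have only grown, and for the new arcs by the choice of $j_L$.

To check rigidity, let $S$ be independent in $D\cup F$ with $|S|\ge\frac n2$. Then $S$ is a selection for $D$, and by \eqref{eq:cycle} it is also a selection for $D\cup F$. Hence it contains exactly one end of every arc. The invariant is preserved, and we repeat with the new set of arcs.
\end{itemize}

Each repetition reduces the number of components. So we reach the first alternative after at most $\frac n2$ rounds, each of which takes polynomial time. This proves Theorem~\ref{thm:two}.\qed

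\section{Proof of Theorem~\ref{thm:three}}\label{sec:three}

The problem asks whether there is a clustering such that every large coalition fails to block, so it lies in $\Sigma_2^p$. For hardness, let $\varphi(X,Y)$ be a 3-CNF formula with $m\ge1$ clauses and $p=|X|$. It is $\Sigma_2^p$-complete to decide whether some assignment $\sigma$ of $X$ makes $\varphi(\sigma,Y)$ unsatisfiable \citep{Sto76,Wra76}. We set
\[
r\coloneqq p+m,\qquad t\coloneqq 8r,\qquad q\coloneqq 3t+r,
\]
and build an instance with $n=kq$ agents.

Every unordered pair of distinct agents receives a \emph{level} in $\{0,\dots,8\}$, and its distance is $8$ plus its level. All these distances lie in $[8,16]$, so $d$ is a metric. Pairs at level $8$ are called \emph{hostile}, and a set without a hostile pair is \emph{peaceful}. Every pair whose level is not specified below is hostile.

There are six \emph{groups}, with $|A|=|B|=|C|=|G_2|=t$ and $|G_1|=|G_3|=2t$. Agents of the same group are at level $0$. The levels between groups are as follows.
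\[
\begin{array}{c|cccccccc}
\text{groups} & A,B & A,G_2 & A,G_1 & G_1,C & C,G_3 & G_3,B & B,G_2 & G_2,G_3\\\hline
\text{level} & 1&1&2&3&4&5&6&7
\end{array}
\]
We will use six peaceful sets of size $3t$:
\begin{align*}
T_1&\coloneqq G_2\cup A\cup B, & T_2&\coloneqq A\cup G_1, & T_3&\coloneqq G_1\cup C,\\
T_4&\coloneqq C\cup G_3, & T_5&\coloneqq G_3\cup B, & T_6&\coloneqq G_2\cup G_3 .
\end{align*}
The first five correspond to the cycle of \citet{BDKP25}. We add three kinds of \emph{auxiliary} agents.
\begin{itemize}
\item For $s=1,\dots,5$ there is a set $P_s$ of $r$ \emph{fillers}, at level $0$ to each other and to $T_s$. Thus $S_s\coloneqq T_s\cup P_s$ is peaceful and has size $q$.
\item For each of the $2p$ literals over $X$ there is a \emph{literal agent} carrying that literal. It is at level $0$ to $T_6$ and to $C$.
\item For each occurrence of a literal in a clause there is a \emph{clause agent} carrying that literal. It is at level $0$ to $T_6$.
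\end{itemize}
Two agents of the last two kinds are hostile if they carry complementary literals or are clause agents of the same clause. Otherwise they are at level $0$. There are at most $5r+2p+3m\le t$ auxiliary agents.

Finally, we add $k-3$ \emph{dummy sets} of $q$ agents each, with level $0$ inside each set. We then fill up to $kq$ agents with \emph{outliers}, who are hostile to everyone. There are at least $3q-9t=3r>0$ outliers.

\paragraph{Case 1: Some assignment $\sigma$ makes $\varphi(\sigma,Y)$ unsatisfiable.}
We form a clustering $\CCC$ as follows. The first cluster is $A\cup B$. The second consists of $C$ and the literal agents that are false under $\sigma$. Each dummy set is a cluster, and all remaining agents form the last cluster.

Suppose that $S$ blocks $\CCC$ and $|S|\ge q$. No loss exceeds $16$, so $S$ is peaceful and contains no outlier. Every member has loss at least $8$ in $S$, so $S$ avoids the second cluster and the dummy sets. Hence $S$ contains at least $q-t>2t$ agents from the groups, and so it meets at least two groups. These agents therefore have loss at least $9$ in $S$, which shows that $S$ also avoids $A\cup B$. Since $G_1$ is hostile to $G_2$ and $G_3$, the groups met by $S$ are exactly $G_2$ and $G_3$.

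It follows that $S$ contains at least $q-3t=p+m$ auxiliary agents. None of them is a filler, as every filler is hostile to $G_2$ or to $G_3$. Being peaceful, $S$ must then contain exactly one literal agent for each variable of $X$ and exactly one clause agent for each clause. These agents carry no complementary literals, and the literal agents are true under $\sigma$. So $\sigma$ extends to a satisfying assignment, a contradiction. Hence $\CCC$ is in the core.

\paragraph{Case 2: $\varphi(\sigma,Y)$ is satisfiable for every $\sigma$.}
Suppose that $\CCC$ is in the core. Call a group agent or an auxiliary agent \emph{served} if its loss in $\CCC$ is less than $16$.

No dummy set blocks, so each has a member with loss at most $8$, whose cluster must lie inside that dummy set. These $k-3$ clusters contain no served agent, and neither does a cluster containing an outlier. So all served agents lie in two clusters. Let $K_1$ and $K_2$ be the sets of served agents in these two clusters. Both sets are peaceful.

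For $s\le5$, the coalition $S_s$ does not block, so it has a member $i$ with $\loss_i(\CCC)\le\loss_i(S_s)<16$. This member is served, and therefore $K_1$ or $K_2$ stops $S_s$.

We now determine which of $S_1,\dots,S_5$ a set $K\in\{K_1,K_2\}$ can stop. If $K$ contains a filler from $P_s$, then $K\subseteq S_s$, and every member of $K$ witnesses that $K$ stops $S_s$. So if $K$ meets no group, it stops at most one of the five coalitions. If it does meet a group, we need only consider group agents as witnesses.

For $s=2,\dots,5$, the group agents of $S_s$ have loss $8+s$ in $S_s$. In $S_1$, the agents of $A$ have loss $8+1$, and those of $B$ and $G_2$ have loss $8+6$. Each group lies in at most two of the five coalitions, so a set meeting only one group stops at most two. The following table lists all remaining possibilities for a peaceful set.
\[
\begin{array}{l|l@{\qquad\qquad}l|l}
\text{groups met} & \text{can stop} & \text{groups met} & \text{can stop}\\\hline
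A,G_1 & S_2,S_3 & A,G_2 & S_1,S_2\\
G_1,C & S_3,S_4 & G_2,G_3 & \text{none}\\
C,G_3 & S_4,S_5 & A,B,G_2 & S_1,S_2\\
G_3,B & S_1,S_5 & B,G_2,G_3 & S_1\\
B,G_2 & S_1 & A,B & S_1,S_2,S_5
\end{array}
\]
One of the two sets, say $K_1$, stops at least three coalitions. Hence it meets exactly the groups $A$ and $B$. Then $K_2$ stops both $S_3$ and $S_4$, so it meets $C$, possibly $G_1$, and no other group.

Consequently, no agent of $T_6$ is served. No clause agent is served either, since clause agents are hostile to both $A$ and $C$. Literal agents are hostile to $A$, so the served ones all lie in $K_2$ and carry no complementary literals. Choose $\sigma$ so that all served literal agents are false, and extend it to a satisfying assignment of $\varphi$.

Let $S$ consist of $T_6$, the $p$ true literal agents, and one true clause agent from each clause. Then $S$ is peaceful, has size $q$, and contains no served agent. So $S$ blocks $\CCC$, a contradiction. The core is therefore empty, which proves Theorem~\ref{thm:three}.\qed

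\section{Outlook}\label{sec:outlook}

Splitting a cluster never increases a loss. By Theorem~\ref{thm:two}, three clusters can therefore always withstand coalitions of half the agents. Can they withstand coalitions of a smaller constant fraction? For asymmetric distances they cannot, as we show in Appendix~\ref{app:quota}. For metrics, the threshold lies between $\frac38$ and $\frac12$. The lower bound comes from the six groups of Section~\ref{sec:three} together with one outlier: by the argument of Case~2, one of $T_1,\dots,T_6$ blocks every $3$-clustering of these $8t+1$ agents. What is the correct value? It would also be interesting to know whether Theorem~\ref{thm:three} remains true for the $\alpha$-core at every $\alpha$ for which that core can be empty.

\begin{thebibliography}{99}

\bibitem[Aharoni and Fleiner(2003)]{AF03}
R.~Aharoni and T.~Fleiner.
On a lemma of Scarf.
\emph{Journal of Combinatorial Theory, Series B}, 87(1):72--80, 2003.

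\bibitem[Alkan and Gale(2003)]{AG03}
A.~Alkan and D.~Gale.
Stable schedule matching under revealed preference.
\emph{Journal of Economic Theory}, 112(2):289--306, 2003.

\bibitem[Aspvall et~al.(1979)]{APT79}
B.~Aspvall, M.~F. Plass, and R.~E. Tarjan.
A linear-time algorithm for testing the truth of certain quantified Boolean formulas.
\emph{Information Processing Letters}, 8(3):121--123, 1979.

\bibitem[Bredereck et~al.(2025)]{BDKP25}
R.~Bredereck, E.~Deltl, L.~Kellerhals, and J.~Peters.
The core in max-loss non-centroid clustering can be empty.
arXiv:2511.19107, 2025.

\bibitem[Caragiannis et~al.(2024)]{CMS24}
I.~Caragiannis, E.~Micha, and N.~Shah.
Proportional fairness in non-centroid clustering.
In \emph{NeurIPS}, 2024. arXiv:2410.23273.

\bibitem[Cechl\'arov\'a and Fleiner(2005)]{CF05}
K.~Cechl\'arov\'a and T.~Fleiner.
On a generalization of the stable roommates problem.
\emph{ACM Transactions on Algorithms}, 1(1):143--156, 2005.

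\bibitem[Cechl\'arov\'a and Hajdukov\'a(2004)]{CH04}
K.~Cechl\'arov\'a and J.~Hajdukov\'a.
Stable partitions with $\mathcal W$-preferences.
\emph{Discrete Applied Mathematics}, 138(3):333--347, 2004.

\bibitem[Chen et~al.(2019)]{CFLM19}
X.~Chen, B.~Fain, L.~Lyu, and K.~Munagala.
Proportionally fair clustering.
In \emph{ICML}, pages 1032--1041, 2019.

\bibitem[Cookson et~al.(2025)]{CSY25}
B.~Cookson, N.~Shah, and Z.~Yu.
Unifying proportional fairness in centroid and non-centroid clustering.
In \emph{NeurIPS}, 2025. arXiv:2601.00447.

\bibitem[Cookson et~al.(2026)]{CDO26}
B.~Cookson, E.~Deltl, and Y.~Oh.
Optimally selecting representative agents from a metric space.
arXiv:2608.29097, 2026.

\bibitem[Kellerhals and Peters(2024)]{KP24}
L.~Kellerhals and J.~Peters.
Proportional fairness in clustering: A social choice perspective.
In \emph{NeurIPS}, 2024.

\bibitem[Micha and Shah(2020)]{MS20}
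E.~Micha and N.~Shah.
Proportionally fair clustering revisited.
In \emph{ICALP}, pages 85:1--85:16, 2020.

\bibitem[Ota et~al.(2017)]{OBISY17}
K.~Ota, N.~Barrot, A.~Ismaili, Y.~Sakurai, and M.~Yokoo.
Core stability in hedonic games among friends and enemies: Impact of neutrals.
In \emph{IJCAI}, 2017.

\bibitem[Stockmeyer(1976)]{Sto76}
L.~J. Stockmeyer.
The polynomial-time hierarchy.
\emph{Theoretical Computer Science}, 3(1):1--22, 1976.

\bibitem[Tan(1991)]{Tan91}
J.~J.~M. Tan.
A necessary and sufficient condition for the existence of a complete stable matching.
\emph{Journal of Algorithms}, 12(1):154--178, 1991.

\bibitem[Woeginger(2013)]{Woe13}
G.~J. Woeginger.
A hardness result for core stability in additive hedonic games.
\emph{Mathematical Social Sciences}, 65(2):101--104, 2013.

\bibitem[Wrathall(1976)]{Wra76}
C.~Wrathall.
Complete sets and the polynomial-time hierarchy.
\emph{Theoretical Computer Science}, 3(1):23--33, 1976.

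\end{thebibliography}

\appendix

\section{Parallel edges in Lemma~\ref{lem:tan}}\label{app:parallel}

We use the gadget of \citet{CF05} and verify it for half-matchings. Replace each edge $e$, with ends $u$ and $v$, by a cycle on six new vertices $e_0,\dots,e_5$ together with the edges $ue_0$ and $ve_3$. The latter two take the place of $e$ in the rankings of $u$ and $v$. Each $e_t$ ranks $e_te_{t+1}$ first and $e_{t-1}e_t$ last, with indices modulo $6$. The resulting graph is simple. Let $z$ be a stable half-matching in it, and write $c_t\coloneqq z(e_te_{t+1})$.

Whichever end dominates $e_te_{t+1}$, the vertex $e_{t+1}$ is saturated. So all six new vertices are saturated. Summing over the even and over the odd ones gives
\[
z(ue_0)+\sum_t c_t=3=z(ve_3)+\sum_t c_t .
\]
Hence $y(e)\coloneqq z(ue_0)=z(ve_3)$ defines a half-matching of the multigraph.

Suppose that $e$ is dominated at neither end under $y$. Then under $z$ the edge $ue_0$ is dominated at $e_0$, and $ve_3$ is dominated at $e_3$. This means $c_0+y(e)=1$ and $c_3+y(e)=1$. The second equation forces $c_2=0$. Saturation of $e_2$ and $e_1$ then gives $c_1=1$ and $c_0=0$. So $y(e)=1$, and $e$ is dominated after all. Thus $y$ is stable.

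\section{Smaller coalitions with three clusters}\label{app:quota}

In the generality of Theorem~\ref{thm:two}, the coalition size $\frac n2$ cannot be lowered by even one agent, and this remains so if a third cluster is allowed.

\begin{proposition}
For every even $n\ge4$ there is an instance with $n$ agents and asymmetric distances in which every $3$-clustering is blocked by a coalition of size $\frac n2-1$.
\end{proposition}

\begin{proof}
Let $q\coloneqq\frac n2-1$. The agents are the elements of $\mathbb Z_{2q+1}$ and an outlier at distance $q+1$ to and from everyone else. We set $d(i,i+s)=s$ for $0\le s\le q$ and $d(i,i+s)=0$ for $q<s\le2q$. For $g\in\mathbb Z_{2q+1}$, let $I_g\coloneqq\{g,\dots,g+q-1\}$. For $0\le a<q$, agent $g+a$ has loss $q-1-a$ in $I_g$.

No cluster stops both $I_g$ and $I_{g+q}$. Suppose one does, with witnesses $i=g+a$ and $j=g+q+b$, where $0\le a,b<q$. If $b\le a$, then $d(i,j)=q+b-a>\loss_i(I_g)$. If $b>a$, then $d(j,i)=q+1+a-b>\loss_j(I_{g+q})$. Either inequality contradicts the choice of the witnesses.

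So the set of indices $g$ for which a given cluster stops $I_g$ is disjoint from its own shift by $q$, and it has at most $q$ elements. The cluster of the outlier stops no $I_g$. The other two clusters stop at most $2q$ of the $2q+1$ coalitions $I_g$, so one of these blocks.
\end{proof}

\end{document}
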